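# Joint Wasserstein Invariance Does Not Generalize from Polynomially Many Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Representations are often trained so that the Wasserstein distance between the available domains is small, in the expectation that it will also be small for domains met later. We show that this inference can fail even when the training domains are very numerous, overlap strongly, and are known exactly. Let the domains be Gaussians that differ by a random unit shift. For an absolute constant $c>0$ and any $\exp(d^c)$ training domains, we construct an encoder into the unit ball of $\mathbb R^d$ that classifies perfectly and places all training domains within joint Wasserstein distance $d^{-c}$ of each other. With overwhelming probability, a new domain lies at distance at least $1/8$ from all of them. No rule for choosing among these encoders, and no generalization bound, avoids the problem. Conversely, for overlapping domains and arbitrary encoders, $\widetilde O(d)$ domains suffice if one accepts a loss of a factor $\widetilde O(\sqrt d)$, and $\exp(O(d))$ suffice without that loss. The number of domains that the Wasserstein criterion needs in order to generalize is therefore $\exp(d^{\Theta(1)})$.

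## 1. Introduction

Data sets are often assembled from many hospitals, devices or users. To keep a model from depending on these sources, one can map the data to a representation in which all of them have nearly the same distribution. Andéol et al. [1] measure this property by the Wasserstein distance between the *joint* distributions of features and labels. They show that a domain critic and a supervised loss together control this distance, and that the distance controls the performance gap of every Lipschitz predictor. Their theory covers the domains used in training, and they propose its extension to *domain generalization* as future work.

Any such extension has to answer the following question. *If a representation is nearly invariant on $K$ randomly drawn domains, how large must $K$ be for it to be nearly invariant on the next one?*

When the domains have disjoint supports, an encoder can recognize the training domains and treat them separately, so nothing can be guaranteed. We therefore consider domains that overlap. There are good reasons to expect a small $K$ in this case. A single input reveals little about its domain, which rules out memorization. Shrinking the features does not help either, since it reduces all distances alike. Indeed, standard arguments show that for the total variation distance, a number of domains nearly linear in the bit length of the features suffices, however complex the encoder is (Lemma 5).

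We prove that the Wasserstein distance behaves very differently. For features in the unit ball of $\mathbb R^d$, our results are as follows.

1. In a Gaussian shift model, an encoder can be $d^{-c}$-invariant on any prescribed $\exp(d^c)$ domains while remaining at constant distance on nearly all others (Theorem 1).
2. With $\exp(d^c/3)$ domains, no algorithm can select an invariant member of this family of encoders when one exists, and no uniform bound can certify one (Theorem 2).
3. A near-linear number of domains gives a guarantee that loses a factor $\widetilde O(\sqrt d)$, and $\exp(O(d))$ domains remove the loss (Theorem 3). With polynomially many domains, a polynomial loss is thus both necessary and sufficient.

The main difficulty is that a feature vector is far too short to record the list of training domains. We store the list in the *distribution* of the features, in such a way that a cheap transport plan exists only for the listed shifts and for short combinations of them.

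## 2. Related work

### 2.1. Domain Adaptation and Domain Invariance

Bounds in terms of a divergence between two domains [2] motivated adversarial alignment [3], its Wasserstein version [4], and the transport of joint distributions [5]. These works and [1] concern given domains. The Wasserstein distance is known to need exponentially many *samples* in high dimension (see e.g. [6]), because finite samples make equal distributions look distant. Our result is of another kind. Every domain is known exactly, and the error makes a non-invariant representation look invariant.

### 2.2. Domain Generalization

Randomly drawn domains were introduced in [7]. Existing guarantees for alignment typically assume that the new domain is close to a mixture of training domains [8] or to a frequently occurring domain [9]. The number of domains needed for invariance has been studied in linear models [10, 11, 12], where the upper bounds are logarithmic or polynomial in the dimension. Reference [10] also gives a nonlinear failure for test domains far from the training domains. The domain shattering dimension [13] characterizes the number of domains needed for low classification error, and [14] bounds the risk under a square-integrability condition similar to ours. We are not aware of an earlier superpolynomial lower bound for Wasserstein invariance on overlapping domains.

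### 2.3. Transport Geometry and Polynomial Codes

Our construction draws on several known ideas. Uniform measures on cosets of a code were used by Khot and Naor [15] to study transport distances. Moving a long chain of points by one small step each is the device of Andoni, Naor and Neiman [16]. They use a separate chain for each pair of points, whereas our chains must be shared by exponentially many shifts. We achieve this by summing a polynomial along a random line, as in local decoding [17] and catalytic computation [18].

Lemma 1 adapts the power-sum method of recent hardness proofs for lattice problems, which to our knowledge began with OpenAI's 2026 reduction for the closest vector problem. The Hankel reconstruction and integrality arguments appear in [19], and a related uniqueness argument appears in [20]. We prove in full the version that we need. Our upper bounds use the tree approximation of transport distances [21, 22].

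## 3. Domain Invariance on Seen and Unseen Domains

A domain is a distribution $P_\theta$ on $\mathcal X\times\mathcal Y$, where $\mathcal Y\subset[-1,1]$. A *population* $\mathcal D$ is a distribution of the parameter $\theta$. The training domains $\theta_1,\dots,\theta_K$ are drawn independently from $\mathcal D$. We write
$$\bar P=\mathbb E_{\theta\sim\mathcal D}P_\theta,\qquad \widehat P=\frac1K\sum_{i=1}^K P_{\theta_i}$$
for the pooled distributions.

An *encoder* is a measurable map $\Phi$ from $\mathcal X$ to the unit ball of $\mathbb R^d$. We denote by $P^\Phi$ the law of $(\Phi(x),y)$ under $P$. The Wasserstein distance $W$ is the smallest expected Euclidean distance over all couplings.

**Definition 1.** The *seen* and *unseen discrepancies* of an encoder are
$$W_{\rm seen}(\Phi)=\frac1K\sum_{i=1}^K W(P_{\theta_i}^\Phi,\widehat P^\Phi),\qquad W_{\rm unseen}(\Phi)=\mathbb E_{\theta\sim\mathcal D}\,W(P_\theta^\Phi,\bar P^\Phi).$$
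The population has *overlap* $\kappa$ if the domains have densities $p_\theta$ with respect to a probability measure $\nu$, and $\mathbb E_\theta\int p_\theta^2\,d\nu\le\kappa$.

The seen discrepancy is the multi-domain criterion of [1], evaluated with unlimited labeled data and a perfect critic.

Our lower bounds hold in the following *Gaussian shift model*. The label $Y$ is uniform on $\{-1,1\}$, and the input is
$$X=(Y,U,\omega),\qquad U\sim\mathcal N(\theta,I_k),\qquad \omega\sim\mathcal N(0,I_{2d}),$$
with independent components. They play the roles of content, style and noise. The domain parameter $\theta$ is a unit vector. Taking $\nu=P_0$ shows that every population in this model has overlap $\kappa=e$. We call a population *symmetric* if it is invariant under $\theta\mapsto-\theta$.

## 4. Fitting the Wasserstein Distance to the Training Domains

We first solve a discrete problem. Given a set $S$ of shifts, we encode messages at random so that shifting the message by an element of $S$ is cheap, while most other shifts are expensive.

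Fix integers $t\ge2$ and $k\ge1$, a prime $q\ge50t^2k^2$, and $J=12t^2k$. Let $\mathbb F$ be the field with $q$ elements. We identify $\mathbb F^k$ with the polynomials in $\mathbb F[\mathsf x]$ of degree less than $k$, and call them *keys*. Let $S\subset\mathbb F^k$ be arbitrary.

### 4.1. Isolating a Key

An *array* is a function $a:\mathbb F^2\to\mathbb F$. We call $(p,w)$ a *cell* in *column* $p$. For a key $Q$, let $\mathbf 1_Q$ be the indicator of its graph $\{(p,Q(p))\}$. Define
$$\mathcal A=\operatorname{span}\{\mathbf 1_Q:Q\in\mathbb F^k\},\qquad \mathcal A_{h,v}=\operatorname{span}\{\mathbf 1_Q:Q(h)=v\}.$$
The *moments* of $a=\sum_Q\lambda_Q\mathbf 1_Q$ are the polynomials $\mu_j(a)=\sum_Q\lambda_QQ^j$ for $0\le j\le J$. They satisfy
$$\deg\mu_j(a)\le jk<q,\qquad \mu_j(a)(p)=\sum_w a(p,w)\,w^j,\tag{1}$$
so they are determined by $a$. We write $[a]=(\mu_0(a),\dots,\mu_J(a))$.

**Lemma 1.** *Let $\Sigma$ be a set of at most $tq$ cells. There are a column $h$ and a list of at most $2t$ keys, with distinct values at $h$, with the following property. If $a\in\mathcal A_{h,v}$ is supported in $\Sigma$ and $[a]\ne0$, then the list contains a key $Q$ with $Q(h)=v$, and $[a]$ is a scalar multiple of $[\mathbf 1_Q]$.*

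All proofs for this section are given in Supplementary Note A. Informally, a budget of $tq$ cells allows one to use several keys, but in some column these keys cannot be mixed with each other.

### 4.2. Building a Lock

We next store the set $S$ in a single function of the moments.

**Lemma 2.** *There is a function $T:\mathcal A\to\mathbb F$, depending only on $[a]$, such that for all $a\in\mathcal A$ and all keys $Q$,*
$$\sum_{j=0}^{q-1}T(a+j\mathbf 1_Q)=\begin{cases}0&\text{if }Q\in S,\\1&\text{if }Q\notin S.\end{cases}$$

We now make a transport plan evaluate this sum. Put $L=q^5$ and $\gamma=1/(q^2L)$, and fix a *block* $(h,v)\in\mathbb F^2$. A *particle* of this block is a tuple $(a,i,s,u)$ with
$$a\in\mathcal A_{h,v},\qquad i\in\{0,\dots,q\},\qquad \mu_0(a)\equiv i \pmod q,\qquad s\in\mathbb F,\qquad u\in\{0,\dots,L-1\}.$$
Given orthonormal vectors $\mathbf e_{i,s}$, its *position* is
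$$\psi=(1-u/L)\,\mathbf e_{i,s}+(u/L)\,\mathbf e_{i+1,\,s+T(a)}.$$
*Start particles* have the form $(a,0,0,0)$, and *end particles* have the form $(a,q,0,0)$. Let $\Omega_0$ be the set of particles with $i<q$. Let $\Omega_1$ be obtained from $\Omega_0$ by replacing the start particles with the end particles.

For a key $Q$ with $Q(h)=v$, the *base* of a particle is $a^\circ=a-i\mathbf 1_Q$, and its *$Q$-offset* is
$$s-\sum_{j=0}^{i-1}T(a^\circ+j\mathbf 1_Q).$$

**Lemma 3.** *Let $Q(h)=v$.*

1. *If $Q\in S$, there is a bijection $\Omega_0\to\Omega_1$ that changes each array by a multiple of $\mathbf 1_Q$ and each position by at most $\sqrt2/L$.*
2. *If $Q\notin S$, the fractions of particles with $Q$-offset zero in $\Omega_0$ and in $\Omega_1$ differ by $\gamma$.*
3. *If two particles in $\Omega_0\cup\Omega_1$ have different $Q$-offsets, and $[a-a']$ is a multiple of $[\mathbf 1_Q]$, then their positions are at distance at least $1$.*

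A *lock* storing the bit $0$ or $1$ is a sequence of $n=q^{16}$ particles, drawn independently and uniformly from $\Omega_0$ or $\Omega_1$ respectively. A key in $S$ changes the bit by many tiny moves. Any other key forces some particles to jump, which costs much more in the Euclidean norm.

### 4.3. Encoding the Domains

A message $m\in\mathbb F^k$ is encoded as a random *codeword* $z$ in two steps.

- Draw *registers* $r_{h,v}\in\mathcal A_{h,v}$, uniformly subject to $\sum_v\mu_1(r_{h,v})=m$ for every $h$. These constraints can be met by taking $r_{h,m(h)}=\mathbf 1_m$ and all other registers zero.
- In each block, store $\mu_1(r_{h,v})$ in $q$ locks, using a fixed injection $\mathbb F^k\to\{0,1\}^q$. One exists because $q^k\le2^q$.

The codeword consists of all registers and locks, and it determines $m$. Let $\alpha_m$ be its law, and let $\mathcal C$ be the set of all codewords.

We map $\mathcal C$ to a Euclidean space by $F=(F_1,F_2)$. For each cell, $F_1$ contains a one-hot encoding of the tuple of entries that the arrays of $z$ have in that cell, scaled by $1/\sqrt{2q}$. Hence
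$$\|F_1(z)-F_1(z')\|^2=\frac1q\,\#\{\text{cells where some pair of corresponding arrays differs}\}.\tag{2}$$
The vector $F_2$ is the concatenation of all particle positions, scaled by $\sqrt{3t/(\gamma n)}$.

**Lemma 4.** *We have $\log|\mathcal C|\le q^{23}$. There is a set of typical codewords, of probability at least $1-e^{-q}$ under each $\alpha_m$, such that the following hold.*

1. *If $m'-m\in S$, then $\alpha_m$ and $\alpha_{m'}$ have a coupling under which $\|F(z)-F(z')\|^2\le2$ always.*
2. *If $z,z'$ are typical codewords of $m,m'$ and $\|F(z)-F(z')\|^2\le t$, then $m'-m$ is a linear combination of at most $2t$ elements of $S$.*

The bound on $|\mathcal C|$ does not depend on the size of $S$. We take the rounded style $U$ as the message and the rounded training shifts as $S$. Random Fourier features [23] then reduce the dimension, which gives our main result.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for every sufficiently large $d$ and a suitable $k\le d$, the following holds in the Gaussian shift model. For every nonempty set $\Theta$ of at most $\exp(d^c)$ unit vectors, there is a $d^2$-Lipschitz encoder $\Phi=\Phi_\Theta$ with three properties.*

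1. *Its first coordinate is $Y/\sqrt2$, so a fixed linear classifier makes no error on any domain.*
2. *For all $\theta,\theta'\in\Theta$,*
$$W(P_\theta^\Phi,P_{\theta'}^\Phi)\le d^{-c}.$$
3. *For all unit vectors $\theta$ outside a set of uniform measure at most $\exp(-d^c)$,*
$$W(P_\theta^\Phi,P_{\theta'}^\Phi)\ge\tfrac18\quad\text{for every }\theta'\in\Theta,$$
*and $W(P_\theta^\Phi,\bar P^\Phi)\ge\frac18$ for every symmetric population.*

*In particular, for the uniform population and every draw of $K\le\exp(d^c)$ training domains, some encoder has $W_{\rm seen}\le d^{-c}$ and $W_{\rm unseen}\ge1/9$.*

Thus a dimension polynomial in $\log K$ is enough to overfit $K$ domains. The proof gives $c=1/500$, which we have not optimized.

**Remark 1.** The proof applies without change to the marginal distance used in [4]. It also applies to the 2-Wasserstein distance, because the coupling behind property 2 is small in mean square.

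## 5. Learning an Invariant Representation from Finitely Many Domains

One might hope that a better regularizer would detect such overfitting. It cannot, because the same encoders are nearly invariant on other populations that produce the same training data. Let $\mathcal H$ be the family of all encoders $\Phi_\Theta$. It is finite, since $\Phi_\Theta$ depends only on a rounding of $\Theta$.

**Theorem 2.** *In the setting of Theorem 1, let $K\le\exp(d^c/3)$.*

1. *Consider any rule, possibly randomized, that maps $\theta_1,\dots,\theta_K$ to an encoder $\widehat\Phi\in\mathcal H$. There is a population for which*
$$\min_{\Phi\in\mathcal H}W_{\rm unseen}(\Phi)\le d^{-c}\qquad\text{and}\qquad\mathbb E\,W_{\rm unseen}(\widehat\Phi)\ge\tfrac19.$$
2. *Let $B(\Phi,\theta_1,\dots,\theta_K)$ be any function such that, for every population, with probability at least $0.9$, we have $W_{\rm unseen}(\Phi)\le B$ for all $\Phi\in\mathcal H$. Then there are a population and an encoder $\Phi\in\mathcal H$ for which $W_{\rm unseen}(\Phi)\le d^{-c}$, while $B\ge1/9$ with probability at least $0.8$.*

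The proof, in Supplementary Note A, compares the uniform population with a large random finite one.

### 5.1. Generalization Bounds

We now show what can be guaranteed for general populations. Here $C$ denotes an absolute constant, $K\ge2$, and suprema are assumed measurable. For a map $\Psi:\mathcal X\times\mathcal Y\to\{1,\dots,M\}$, put
$$V_\Psi(\theta)=\sum_{l=1}^M\big|P_\theta(\Psi=l)-\bar P(\Psi=l)\big|.$$

**Lemma 5.** *For every population with overlap $\kappa$,*
$$\mathbb E\sup_\Psi\Big[\mathbb E_\theta V_\Psi(\theta)-\frac1K\sum_iV_\Psi(\theta_i)\Big]\le C\sqrt{\frac{\kappa\log(MK)}K}.$$

So total variation on finite-precision features cannot be overfitted in the manner of Theorem 1. Applying the lemma to random partitions of the feature space gives the first of the following bounds.

**Theorem 3.** *For every population with overlap $\kappa$, with suprema taken over all encoders,*
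$$\mathbb E\sup_\Phi\Big[W_{\rm unseen}(\Phi)-C\sqrt d\,\log K\cdot W_{\rm seen}(\Phi)\Big]\le C\sqrt{\frac{\kappa d}K}\,\log K.\tag{3}$$
*Moreover, if $0<\varepsilon<1$ and $K\ge\kappa(C/\varepsilon)^{Cd}$, then*
$$\mathbb E\sup_\Phi\big|W_{\rm unseen}(\Phi)-W_{\rm seen}(\Phi)\big|\le\varepsilon.\tag{4}$$

Both results are proved in Supplementary Note B. At overlap $\kappa=e$, Theorems 1 and 3 give the following worst-case number of domains for each guarantee to hold for all encoders with probability $0.9$.

| Guarantee | Number of domains |
|---|---|
| $W_{\rm unseen}\le W_{\rm seen}+0.1$ | $\exp(d^{\Theta(1)})$ |
| $W_{\rm unseen}\le d^{c/2}\,W_{\rm seen}+0.1$ | $\exp(d^{\Theta(1)})$ |
| $W_{\rm unseen}\le\widetilde O(\sqrt d)\,W_{\rm seen}+0.1$ | $\widetilde O(d)$ |

## 6. Conclusion

A small joint Wasserstein distance guarantees similar behavior of all Lipschitz predictors on the domains where it was measured. We have shown that carrying this guarantee to new domains, for unrestricted encoders and without a polynomial loss, takes $\exp(d^{\Theta(1)})$ training domains. This is so even for Gaussian shifts. With fewer domains, one can still obtain a guarantee by driving the distance well below $1/(\sqrt d\log K)$, or by measuring it on domains that played no part in training.

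The result concerns the criterion itself, and we do not claim that gradient descent finds the encoders of Theorem 1. Our exponents also do not match. It remains open whether the loss $\sqrt d$ in (3) is optimal, and whether $\exp(\Omega(d))$ domains are needed in (4).

---

# Supplementary Notes

## A. Proofs of Main Results

### Proof of Lemma 1

Put $\tau=2t$, so that $J=3\tau^2k$. Call a column *light* if it contains at most $\tau$ cells of $\Sigma$. More than $q/2$ columns are light.

**Step 1: the support polynomial.** Let $\mathbb K$ be the algebraic closure of $\mathbb F$. Let $a$ be a $\mathbb K$-linear combination of arrays $\mathbf 1_Q$ that is supported in $\Sigma$. Let $\rho=\rho(a)\le\tau$ be the largest number of nonzero entries of $a$ in a light column. If $\rho=0$, every moment vanishes at more than $q/2>Jk$ points, so $[a]=0$.

Suppose that $\rho\ge1$, and consider the Hankel matrix $H_a=(\mu_{i+j}(a))_{0\le i,j<\rho}$. By (1), its value at a light column is $V^\top DV$. Here $D$ is the diagonal matrix of the nonzero entries in that column, and $V$ is the Vandermonde matrix of their locations. This value is invertible exactly when the column has $\rho$ nonzero entries. Call such light columns *regular* for $a$.

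The determinant $\Delta_a=\det H_a$ is therefore a nonzero polynomial, and its degree is at most $\tau^2k$. Hence more than $q/2-\tau^2k\ge21t^2k^2$ columns are regular.

Let $\Lambda_a$ be the $\mathbb K(\mathsf x)$-linear functional, on polynomials in $\mathsf w$ of degree at most $J$, defined by $\Lambda_a(\mathsf w^j)=\mu_j(a)$. There is a unique monic $G_a\in\mathbb K(\mathsf x)[\mathsf w]$ of degree $\rho$ such that $\Lambda_a(\mathsf w^jG_a)=0$ for $j<\rho$. By Cramer's rule, the coefficients of $\Delta_aG_a$ are polynomials in $\mathsf x$ of degree at most $2\tau^2k$. At a regular column $p$,
$$G_a(p,\mathsf w)=\prod_{w:\,a(p,w)\ne0}(\mathsf w-w),\tag{5}$$
because this product solves the same invertible linear system.

If $a'$ is another such combination, with support contained in that of $a$, then
$$\Lambda_{a'}(\mathsf w^jG_a)=0\qquad\text{for }0\le j\le J-\rho.\tag{6}$$
Indeed, $\Delta_a$ times the left side is a polynomial of degree at most $2\tau^2k+Jk\le20t^2k^2$. By (1) and (5), it vanishes at every column that is regular for $a$.

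**Step 2: the choice of $h$.** Consider all arrays in $\mathcal A$ that are supported in $\Sigma$. Since $\mathbb K$ is infinite, some $\mathbb K$-linear combination $a^*$ of them has the union of their supports as its support. If $\rho(a^*)=0$, all their moments vanish and the empty list works.

Otherwise, let $h$ be regular for $a^*$, and put $G^*=G_{a^*}$. The coefficients of $G^*$ have no pole at $h$. By (5), the roots of $G^*(h,\mathsf w)$ are simple, and there are at most $2t$ of them.

Now fix $a\in\mathcal A_{h,v}$, supported in $\Sigma$, with $[a]\ne0$, and put $\rho=\rho(a)$. Let $G'$ be the remainder of $G^*$ modulo $G_a$. Applying (6) to both $G^*$ and $G_a$ gives $\Lambda_a(\mathsf w^jG')=0$ for $j<\rho$. Since $H_a$ is invertible, $G'=0$. Thus $G_a$ divides $G^*$.

**Step 3: integrality.** The array $a$ has entries in $\mathbb F$, so $G_a\in\mathbb F(\mathsf x)[\mathsf w]$. Let $R=\mathbb F(\mathsf x)[\mathsf w]/(G_a)$. By (6), $\Lambda_a$ induces a functional on $R$ that agrees with $\Lambda_a$ on all polynomials of degree at most $J$.

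Put $\mathsf u=(\mathsf w-v)/(\mathsf x-h)$. Write $a=\sum_Q\lambda_Q\mathbf 1_Q$ using only keys with $Q(h)=v$. For $j\le J$,
$$\Lambda_a(\mathsf u^j)=\sum_Q\lambda_Q\Big(\frac{Q-v}{\mathsf x-h}\Big)^j$$
is then a polynomial of degree at most $jk$.

Let $N_j\subset R$ be the $\mathbb F[\mathsf x]$-span of $1,\mathsf u,\dots,\mathsf u^j$, and let
$$N^\vee=\{f\in R:\Lambda_a(f\mathsf u^i)\in\mathbb F[\mathsf x]\text{ for all }i<\rho\}.$$
Then $N_{\rho-1}\subset N_\rho\subset\dots\subset N_{J-\rho}\subset N^\vee$. The matrix $(\Lambda_a(\mathsf u^{i+j}))_{i,j<\rho}$ arises from $H_a$ by a change of basis, so its determinant is nonzero. The degree of that determinant equals $\dim_{\mathbb F}N^\vee/N_{\rho-1}$, and it is at most $\tau^2k$. The chain has more than $\tau^2k$ inclusions, so $N_j=N_{j+1}$ for some $j\ge\rho-1$.

Multiplication by $\mathsf u$ therefore preserves $N_j$, which is a free $\mathbb F[\mathsf x]$-module of rank $\rho$. In a basis of this module, multiplication by $\mathsf w$ has matrix $vI+(\mathsf x-h)A$, where $A$ has polynomial entries. Its characteristic polynomial is $G_a$. Consequently,
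$$G_a\in\mathbb F[\mathsf x][\mathsf w],\qquad G_a(h,\mathsf w)=(\mathsf w-v)^\rho.$$

**Step 4: uniqueness.** Since $G_a$ is monic with polynomial coefficients, the quotient $G^*/G_a$ has no pole at $h$. So $(\mathsf w-v)^\rho$ divides $G^*(h,\mathsf w)$. It follows that $\rho=1$ and that $v$ is one of at most $2t$ roots.

Write $G_a=\mathsf w-Q$, so that $Q(h)=v$. By (6), $\mu_j(a)=\mu_0(a)Q^j$ for $j\le J$, and $\mu_0(a)$ is a nonzero constant. Hence $Q=\mu_1(a)/\mu_0(a)$ is a key, and $[a]=\mu_0(a)[\mathbf 1_Q]$.

If two distinct keys $Q,Q'$ arose for the same $v$, then $(\mathsf w-Q)(\mathsf w-Q')$ would divide $G^*$, and $v$ would be a double root of $G^*(h,\mathsf w)$. The keys that arise therefore form the required list. ∎

### Proof of Lemma 2

A key is determined by its values at $k$ fixed points $p_1,\dots,p_k$. The function that equals $0$ on $S$ and $-1$ elsewhere is thus a polynomial in $Q(p_1),\dots,Q(p_k)$, of degree at most $q-1$ in each variable. Each of its monomials is a product of at most $k\lceil(q-1)/J\rceil\le q-1$ factors $Q(p_i)^j$ with $j\le J$.

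Replace each such factor by $\mu_j(a)(p_i)$, and pad with factors $\mu_0(a)$ until there are exactly $q-1$. This defines a homogeneous form $T$ of degree $q-1$ in $[a]$. It satisfies $T(\mathbf 1_Q)=0$ for $Q\in S$ and $T(\mathbf 1_Q)=-1$ otherwise.

The polynomial $j\mapsto T(a+j\mathbf 1_Q)$ has degree at most $q-1$, and its coefficient of $j^{q-1}$ is $T(\mathbf 1_Q)$. The claim follows because $\sum_{j\in\mathbb F}j^l$ equals $0$ for $0\le l<q-1$ and equals $-1$ for $l=q-1$. ∎

### Proof of Lemma 3

(1) The particles in $\Omega_0$ with offset zero and a given base $a^\circ$ form a chain of length $qL$, indexed by $(i,u)$. The chain begins at the start particle $(a^\circ,0,0,0)$. Advance each of its members by one step:
$$(a,i,s,u)\mapsto(a,i,s,u+1)\ \text{ if }u<L-1,\qquad (a,i,s,L-1)\mapsto(a+\mathbf 1_Q,\,i+1,\,s+T(a),\,0).$$
By Lemma 2, the last member arrives at the end particle $(a^\circ,q,0,0)$. Do this for every base, and leave all other particles fixed. The result is a bijection onto $\Omega_1$, and each step has length $\sqrt2/L$.

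(2) The functional $\mu_0$ is linear and nonzero on $\mathcal A_{h,v}$, so the start particles form a fraction $1/(q^2L)=\gamma$ of $\Omega_0$. They have offset $0$. By Lemma 2, the end particles that replace them have offset $-1$.

(3) Comparing zeroth moments gives $[a-a']=(i-i')[\mathbf 1_Q]$, so the two bases have equal moments. The partial sums $\sigma(l)=\sum_{j<l}T(a^\circ+j\mathbf 1_Q)$ are therefore the same for both particles. A particle with offset $o$ has its position in the span of the vectors $\mathbf e_{l,\,o+\sigma(l)}$. The two positions are thus orthogonal, and each has squared norm at least $1/2$. ∎

### Proof of Lemma 4

A codeword has $q^2$ registers and $q^{19}$ particles. Each takes at most $\exp(q^3)$ values, which gives the bound on $|\mathcal C|$.

Call a codeword *typical* if the following holds for every lock, in every block $(h,v)$, and for every key with $Q(h)=v$. The fraction of the lock's particles with $Q$-offset zero differs by less than $\gamma/3$ from its expectation given the stored bit. By Hoeffding's inequality, this fails with probability at most
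$$q^3\cdot q^k\cdot2\exp(-2n\gamma^2/9)=2q^{k+3}\exp(-2q^2/9)\le e^{-q}.$$

(1) Let $Q=m'-m\in S$, and draw $z\sim\alpha_m$. Add $\mathbf 1_Q$ to $r_{h,Q(h)}$ for every $h$. This is a bijection between the admissible registers for $m$ and those for $m'$. In each lock whose bit changes, apply the bijection of Lemma 3(1), or its inverse, to every particle. The resulting codeword $z'$ has law $\alpha_{m'}$.

All arrays change only on the graph of $Q$, so (2) is at most $1$. At most $q^2$ locks change, so
$$\|F_2(z)-F_2(z')\|^2\le\frac{3t}{\gamma n}\cdot q^2n\cdot\frac2{L^2}=\frac{6t}q\le1.$$

(2) By (2), the differences of all corresponding arrays are supported in a common set of at most $tq$ cells. Take the column $h$ and the list given by Lemma 1. We have
$$m'-m=\sum_v\mu_1(r'_{h,v}-r_{h,v}).$$
Each nonzero term is a multiple of the listed key $Q$ with $Q(h)=v$. It remains to show that this key belongs to $S$.

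Suppose that it does not. Since the term is nonzero, some lock in block $(h,v)$ stores different bits in $z$ and $z'$. By Lemma 3(2) and typicality, more than $\gamma n/3$ pairs of corresponding particles in that lock have different $Q$-offsets. By Lemma 1, each pair satisfies the moment condition of Lemma 3(3). Therefore $\|F_2(z)-F_2(z')\|^2>t$, a contradiction. ∎

### Proof of Theorem 1

Set $c=1/500$ and
$$t=\lfloor d^{1/233}\rfloor,\qquad k=t^4,\qquad b=t^3.$$
Choose a prime $q\in[50t^{10},100t^{10}]$. Throughout, $d$ is sufficiently large. In particular, $|\Theta|\le e^t$.

Apply Lemma 4 with $S=\{\lfloor b\theta\rfloor\bmod q:\theta\in\Theta\}$, where rounding is coordinatewise. Then $\log|\mathcal C|=O(t^{230})$. We first construct a randomized encoder.

**Step 1: the features.** For a codeword $z$ with message $m$, let $F_3(z)$ be $1/b$ times the integer representative of $m$ in $(-q/2,q/2)^k$. Put $\widetilde F=(F,F_3)$.

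Let $D=\lfloor(d-1)/2\rfloor$, and draw independent vectors $\xi_l\sim\mathcal N(0,\frac2tI)$. Define the unit vector
$$\Gamma(z)=D^{-1/2}\big(\cos\langle\xi_l,\widetilde F(z)\rangle,\ \sin\langle\xi_l,\widetilde F(z)\rangle\big)_{l\le D}.$$
The quantity $\|\Gamma(z)-\Gamma(z')\|^2$ is an average of $D$ independent variables in $[0,4]$, with mean
$$2-2\exp\big(-\|\widetilde F(z)-\widetilde F(z')\|^2/t\big).$$
We have $D/(t^2\log|\mathcal C|)\to\infty$. By Hoeffding's inequality, we can fix the $\xi_l$ so that the deviation from the mean is at most $1/t$ for all pairs. Then
$$\|\widetilde F(z)-\widetilde F(z')\|^2\le4\ \Longrightarrow\ \|\Gamma(z)-\Gamma(z')\|\le3/\sqrt t,\tag{7}$$
$$\|\widetilde F(z)-\widetilde F(z')\|^2>t\ \Longrightarrow\ \|\Gamma(z)-\Gamma(z')\|\ge1.\tag{8}$$

The encoder computes $m=\lfloor bU\rfloor\bmod q$, draws $z\sim\alpha_m$, and outputs $(Y,\Gamma(z))/\sqrt2$, padded with a zero if necessary. This gives property 1.

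Call $U$ *bounded* if $\|U\|_\infty\le t$. When the mean of $U$ has norm at most $2$, this fails with probability $O(1/t)$. For bounded $U$, we have
$$F_3(z)=\lfloor bU\rfloor/b,\qquad\|F_3(z)-U\|\le\sqrt k/b=1/t.$$

**Step 2: the training domains.** Let $\theta\in\Theta$ and $\tilde\theta=\lfloor b\theta\rfloor/b$. Since $\|\theta-\tilde\theta\|\le1/t$, the total variation distance between $P_\theta$ and $P_{\tilde\theta}$ is at most $1/t$.

Couple $P_0$ and $P_{\tilde\theta}$ by using the same label and the styles $U$ and $U+\tilde\theta$. The two messages differ by an element of $S$, so the codewords can be coupled as in Lemma 4(1). When both styles are bounded,
$$\|\widetilde F(z)-\widetilde F(z')\|^2\le2+\|\tilde\theta\|^2\le4.$$
By (7),
$$W(P_\theta^\Phi,P_0^\Phi)=O(t^{-1/2})\qquad\text{for all }\theta\in\Theta.\tag{9}$$

**Step 3: the unseen domains.** Let $\mathcal S$ be the set of vectors $x/b$ such that $x\in\mathbb Z^k$, $\|x\|\le b\sqrt t$, and $x\bmod q$ is a linear combination of at most $2t$ elements of $S$. Since $b\sqrt t<q/2$, such an $x$ is determined by its residue. Hence
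$$|\mathcal S|\le(qe^t)^{2t}\le e^{4t^2}.$$
Call $\theta$ *exceptional* if $\langle s,\theta\rangle\ge1/4$ for some $s\in\mathcal S$. A coordinate of a uniform unit vector exceeds $\delta$ with probability at most $e^{-k\delta^2/2}$. Taking $\delta=1/(4\sqrt t)$, the exceptional set has measure at most $e^{4t^2-t^3/32}\le\exp(-d^c)$.

Fix a unit vector $\theta$ that is not exceptional. Let $P'$ be either $P_0$ or the pooled distribution of a symmetric population. Then
$$P_\theta\big(\langle U,\theta\rangle\ge\tfrac12\big)>0.69,\qquad P'\big(\langle U,\theta\rangle\le0\big)=\tfrac12.$$
Take any coupling of $P_\theta^\Phi$ and $P'^\Phi$. Extend it to the underlying pairs $(U,z)$ and $(U',z')$, by sampling each from its conditional law given the output. With probability at least $0.19-O(1/t)$, we have $\langle U-U',\theta\rangle\ge1/2$, both styles are bounded, and both codewords are typical.

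On this event,
$$\langle F_3(z)-F_3(z'),\theta\rangle\ge\tfrac12-\tfrac2t\ge\tfrac14,$$
so $F_3(z)-F_3(z')\notin\mathcal S$. If $\|\widetilde F(z)-\widetilde F(z')\|^2$ were at most $t$, Lemma 4(2) would place this difference in $\mathcal S$. Thus (8) applies, and
$$W(P_\theta^\Phi,P'^\Phi)\ge0.19/\sqrt2-O(1/t).\tag{10}$$

**Step 4: a deterministic Lipschitz encoder.** The signs of $\omega$ provide $2d$ fair bits, and $|\mathcal C|\le e^d$. Each $\alpha_m$ is therefore within total variation $(e/4)^d$ of the law of a function of these bits. Use that function in place of sampling.

The map $(U,\omega)\mapsto\Gamma(z)$ is now constant on the regions cut out by the hyperplanes $U_j\in\mathbb Z/b$ and $\omega_j=0$. Remove the points within distance $d^{-2}$ of these hyperplanes. Under every $P_\theta$, they have probability $O((kb+d)/d^2)=O(1/t)$. On the remaining set, the map is $d^2$-Lipschitz. Extend it by Kirszbraun's theorem and project onto the unit ball.

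These changes affect each encoded distribution by $O(1/t)$ in total variation, so (9) and (10) remain valid. Since $t^{-1/2}=o(d^{-c})$ and $0.19/\sqrt2>1/8$, the triangle inequality gives properties 2 and 3.

For the last statement, let $\Theta$ be the set of training domains. Convexity of $W$ gives $W_{\rm seen}\le d^{-c}$, and property 3 gives $W_{\rm unseen}\ge(1-\exp(-d^c))/8\ge1/9$. ∎

### Proof of Theorem 2

Let $N=\lfloor\exp(d^c)/2\rfloor$, and draw independent uniform unit vectors $\vartheta_1,\dots,\vartheta_N$. Let $\mathcal D$ be uniform on $\Theta=\{\pm\vartheta_j\}$. This population is symmetric. By Theorem 1(2) and convexity, it satisfies $W_{\rm unseen}(\Phi_\Theta)\le d^{-c}$.

(1) Condition on the indices and values of the training domains, and on the randomness of the rule. This fixes $\widehat\Phi$, while at least $N-K$ of the vectors $\vartheta_j$ remain uniform. By Theorem 1(3),
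$$\mathbb E\,W_{\rm unseen}(\widehat\Phi)\ge\tfrac18\,(1-K/N)\big(1-\exp(-d^c)\big)\ge\tfrac19.$$
Some realization of $\mathcal D$ satisfies the same bound.

(2) Under the uniform population, every $\Phi\in\mathcal H$ has $W_{\rm unseen}(\Phi)\ge1/9$. Hence $\min_{\Phi\in\mathcal H}B\ge1/9$ with probability at least $0.9$ when the training vectors are independent and uniform.

Training vectors drawn from the random population $\mathcal D$ have exactly this law, conditionally on no index being repeated. A repetition has probability at most $K^2/N\le0.1$. For some realization of $\mathcal D$, we therefore have $B(\Phi_\Theta,\theta_1,\dots,\theta_K)\ge1/9$ with probability at least $0.8$. ∎

## B. Proofs of the Generalization Bounds

Below, $\sigma_i$ and $\sigma_{il}$ are independent uniform signs. We use symmetrization and three known results.

- **Contraction [24].** For a bounded set of vectors $u\in\mathbb R^K$, we have $\mathbb E\sup_u\sum_i\sigma_i|u_i|\le\mathbb E\sup_u\sum_i\sigma_iu_i$.
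- **Vector contraction [25].** If $f:\mathbb R^M\to\mathbb R$ is $\lambda$-Lipschitz, then for a bounded set of tuples $(x_1,\dots,x_K)$, we have $\mathbb E\sup\sum_i\sigma_if(x_i)\le\sqrt2\,\lambda\,\mathbb E\sup\sum_{i,l}\sigma_{il}x_{il}$.
- **Random partitions [26].** For every $r>0$, a finite subset of $\mathbb R^d$ has a random partition into parts of diameter at most $r$ that separates any $x,x'$ with probability at most $C\sqrt d\,\|x-x'\|/r$.

Write $g_\theta=p_\theta-\mathbb E_{\theta'}p_{\theta'}$, so that $\mathbb E_\theta\int g_\theta^2\,d\nu\le\kappa$.

### Proof of Lemma 5

By symmetrization, the left side is at most $\frac2K\mathbb E\sup_\Psi\sum_i\sigma_iV_\Psi(\theta_i)$. Fix the domains, and put
$$g=(g_{\theta_1},\dots,g_{\theta_K}),\qquad Z=\int\|g\|\,d\nu.$$
We may assume that $Z>0$. Define the probability measure $d\pi=\|g\|\,d\nu/Z$ and the unit vector field $u=g/\|g\|$. Let $u^A$ be the $\pi$-average of $u$ over a set $A$. With $A_l=\{\Psi=l\}$,
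$$\sum_i\sigma_iV_\Psi(\theta_i)=Z\sum_l\pi(A_l)\sum_i\sigma_i|u^{A_l}_i|.$$
The sets with $\pi(A_l)<1/(MK)$ contribute at most $Z$ in total. For any set with $\pi(A)\ge1/(MK)$ and any $s>0$, Jensen's inequality gives
$$e^{s\langle\sigma,u^A\rangle}\le MK\int e^{s\langle\sigma,u\rangle}\,d\pi.$$
The right side does not depend on $A$, and its expectation is at most $MKe^{s^2/2}$. Optimizing over $s$, the expected supremum of $\langle\sigma,\cdot\rangle$ over these vectors $u^A$ and the zero vector is at most $\sqrt{2\log(2MK)}$. By contraction,
$$\mathbb E_\sigma\sup_\Psi\sum_i\sigma_iV_\Psi(\theta_i)\le Z\big(1+\sqrt{2\log(2MK)}\big).$$
The lemma follows from $\mathbb EZ\le\sqrt{K\kappa}$. ∎

### Proof of Theorem 3

The joint space has diameter at most $4$. Replacing $\widehat P$ by $\bar P$ in $W_{\rm seen}$ therefore changes it by $O(\|\widehat P-\bar P\|_1)$, uniformly in $\Phi$, and $\mathbb E\|\widehat P-\bar P\|_1\le\sqrt{\kappa/K}$. Rounding $(\Phi(x),y)$ to a $\delta$-net with $M\le(C/\delta)^{d+1}$ points changes every distance by at most $2\delta$.

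We make both changes, with $\delta=1/K$ for (3) and $\delta=\varepsilon/10$ for (4). The resulting errors fit within the stated bounds.

**Proof of (3).** Let $r_j=4\cdot2^{-j}$ and $j_*=\lceil\log_2K\rceil$. Let $\Pi_0$ be the trivial partition of the net, and let $\Pi_j$ be the common refinement of random partitions at the scales $r_1,\dots,r_j$. For distributions $\alpha,\beta$ on the net, put $\|\alpha-\beta\|_j=\sum_{A\in\Pi_j}|\alpha(A)-\beta(A)|$.

Given a 1-Lipschitz function, approximate it on each part of $\Pi_j$ by its value at one point of that part. Successive approximations differ by at most $r_{j-1}$. Telescoping and Kantorovich duality give
$$W(\alpha,\beta)\le2r_{j_*}+\sum_{j=1}^{j_*}r_{j-1}\|\alpha-\beta\|_j.\tag{11}$$
Applying the separation bound to an optimal coupling gives
$$\mathbb E_\Pi\|\alpha-\beta\|_j\le C\sqrt d\;W(\alpha,\beta)/r_j.\tag{12}$$

Let $\zeta$ be the supremum in Lemma 5. It depends on neither the encoder nor the partitions. For each $j$, the quantity $\|P_\theta^\Phi-\bar P^\Phi\|_j$ has the form $V_\Psi(\theta)$, so its population average exceeds its training average by at most $\zeta$. Insert this in (11), and average over the partitions using (12). We obtain, for all $\Phi$,
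$$W_{\rm unseen}(\Phi)\le8/K+8\zeta+C\sqrt d\,j_*\,W_{\rm seen}(\Phi).$$
Since $\log M=O(d\log K)$, Lemma 5 yields (3).

**Proof of (4).** Let $A_l$ be the set of examples that are rounded to the $l$-th net point. By duality, $W(P_\theta^\Phi,\bar P^\Phi)$ is a fixed $4\sqrt M$-Lipschitz function of the vector $(\int_{A_l}g_\theta\,d\nu)_{l\le M}$, and this function vanishes at zero.

Adjoin the zero vector to this class, so that both one-sided suprema are nonnegative. Symmetrization and vector contraction bound the expectation of each by
$$\frac{C\sqrt M}K\sum_{l=1}^M\mathbb E\int\Big|\sum_i\sigma_{il}\,g_{\theta_i}\Big|\,d\nu\le CM^{3/2}\sqrt{\frac\kappa K}.$$
This is at most $\varepsilon/10$ when $K\ge\kappa(C/\varepsilon)^{Cd}$ with $C$ large enough. ∎
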